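# On the Relative Contrast of Distance Metrics in High Dimensional Space: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensional space, the nearest and farthest neighbors of a query point tend to be almost equally far away. Aggarwal, Hinneburg and Keim quantified this effect: for two uniform points in $d$ dimensions, the expected relative contrast of the $L_k$ metric is asymptotic to $C/\sqrt{(2k+1)d}$, where $C$ does not depend on $k$. In this paper, we give a short proof of their theorem. We work with the event that the contrast exceeds a given level. This event is a linear inequality between sums of independent variables, so no random root or quotient has to be approximated. One argument covers every real $k>0$ and every fixed number of points, and gives $C=2/\sqrt{\pi}$ for two points. It also determines for which data distributions on $(0,1)$ such a limit exists.

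## 1 Introduction

Nearest neighbor search and clustering rely on some points being noticeably closer to a query than others. Beyer et al. [2] showed that this distinction fades with increasing dimensionality for many data distributions. Hinneburg et al. [3] studied how the gap between the farthest and nearest distances depends on the $L_k$ metric used. Aggarwal, Hinneburg and Keim [1] then examined the *relative contrast*, which is this gap divided by the nearest distance. Their main result [1, Theorems 2 and 3] says that for two uniform points, $\sqrt d$ times the expected relative contrast tends to $C/\sqrt{2k+1}$. It is the basis of their recommendation of small and fractional values of $k$, which is examined further in [4], [5], [6].

The argument in [1] factors a difference of powers, once for integers $k$ and again for reciprocals of integers. It then replaces random denominators by their limits inside an expectation, without the estimate which this step requires. The simplest rigorous treatment that we know is due to Biau and Mason [7], who combine the central limit theorem with the delta method. They obtain the limit law of the gap for all $k>0$. A limit law does not determine the limit of the expectations, and we know of no earlier complete proof for the expected relative contrast.

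In this paper, we write the expectation as an integral of tail probabilities. Inside each probability, the root and the denominator can be removed exactly. Clearing a denominator inside a probability is a classical device, associated with Geary [8] and Fieller [9]. Taking $k$th powers inside a probability is used in [6] to bound the deviations of a single norm. We also use the standard bound of an arithmetic mean by a geometric mean. Our contribution is to combine these devices into a short and complete proof.

Section 2 contains the proof. Section 3 draws the consequences for fractional metrics and treats arbitrary distributions. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 Contrast of the $L_k$-norm in High Dimensionality

Table 1 lists our notation. As in [1], the query point is the origin, and all coordinates of all points are drawn independently from one distribution. The parameters $k$ and $N$ are fixed, and all limits are taken as $d\to\infty$.

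**Table 1.** Notation

| Notation | Definition |
|---|---|
| $d$, $N$, $k$ | Dimensionality, number of points ($N\ge2$), real norm parameter ($k>0$) |
| $\mathcal F$, $X$ | A distribution on $(0,1)$ other than a point mass, and a variable drawn from it |
| $X_{ji}$ | Coordinate $i$ of point $j$ |
| $D_j$ | Distance $(\sum_{i=1}^d X_{ji}^k)^{1/k}$ of point $j$ from the origin |
| $D_{\max}$, $D_{\min}$ | Largest and smallest of $D_1,\dots,D_N$ (likewise for other letters) |
| $R_d$ | Relative contrast $(D_{\max}-D_{\min})/D_{\min}$ |
| $\mu$, $\tau$ | $\mu=E[X^k]$ and $\tau=\sqrt{\operatorname{var}[X^k]}/(k\mu)$ |
| $G_1,\dots,G_N$ | Independent standard normal variables |
| $W$, $C_N$ | $W=G_{\max}-G_{\min}$ and $C_N=E[W]$ |

Define $Z_j$ by

$$D_j^k=d\mu\left(1+\frac{kZ_j}{\sqrt d}\right).\tag{1}$$

The $Z_j$ are independent normalized sums with mean $0$ and variance $\tau^2$. By the central limit theorem, $(Z_1,\dots,Z_N)$ converges in distribution to $\tau(G_1,\dots,G_N)$. For the uniform distribution, $E[X^k]=1/(k+1)$ and $E[X^{2k}]=1/(2k+1)$, so that $\tau=1/\sqrt{2k+1}$.

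We first record the closest earlier result and its counterpart for expectations. Neither is used in the proof of the main theorem.

**Theorem 1 (Biau and Mason [7, Proposition 4], in our notation).** *The variable $(D_{\max}-D_{\min})/d^{1/k-1/2}$ converges in distribution to $\mu^{1/k}\tau W$.*

**Lemma 1.** *For every $\mathcal F$ and $k>0$, $\ \lim E[D_{\max}-D_{\min}]/d^{1/k-1/2}=\mu^{1/k}\tau C_N$.*

Lemma 1 contains Lemmas 1–3 of [1], and we prove it in the Appendix. We now turn to the main theorem.

**Theorem 2.** *Let $\mathcal F$ be uniform. For every real $k>0$ and every $N\ge2$,*

$$\lim_{d\to\infty}E\left[\sqrt d\cdot\frac{D_{\max}-D_{\min}}{D_{\min}}\right]=\frac{C_N}{\sqrt{2k+1}}.$$

*For two points, the constant is $C_2=E|G_1-G_2|=2/\sqrt\pi$.*

*Proof.* We have $E[R_d]=\int_1^\infty p_d(t)\,dt$, where $p_d(t)=P[D_{\max}>tD_{\min}]$. Taking $k$th powers and using (1) gives

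$$p_d(t)=P\left[Z_{\max}-t^kZ_{\min}>b\right],\qquad b=\sqrt d\,\frac{t^k-1}{k}=\sqrt d\int_1^t s^{k-1}ds.\tag{2}$$

We split the integral at $t=4$.

*The range $1<t\le4$.* Put $t=1+u/\sqrt d$. For fixed $u>0$ we have $t^k\to1$ and $b\to u$. Since $W$ has no atoms, the central limit theorem gives $p_d(t)\to P[\tau W>u]$.

Throughout this range $s^{k-1}\ge1/4$, so $b\ge u/4$. Also $(Z_{\max}-t^kZ_{\min})^2\le(1+4^k)^2\sum_jZ_j^2$. Markov's inequality therefore gives $p_d(t)\le\min\{1,K/u^2\}$, where $K=16(1+4^k)^2N\tau^2$. By dominated convergence,

$$\sqrt d\int_1^4p_d(t)\,dt=\int_0^{3\sqrt d}p_d\Big(1+\frac u{\sqrt d}\Big)\,du\ \longrightarrow\ \int_0^\infty P[\tau W>u]\,du=\tau C_N.\tag{3}$$

*The range $t>4$.* By the inequality of arithmetic and geometric means,

$$\Big(\prod_{i=1}^d X_{ji}\Big)^{1/d}\le \frac{D_j}{d^{1/k}}\le1.$$

Thus $D_{\max}>tD_{\min}$ forces $\prod_iX_{ji}^{-1/2}>t^{d/2}$ for some $j$. Since $E[X^{-1/2}]=2$, Markov's inequality gives $p_d(t)\le N(4/t)^{d/2}$. Hence, for $d>2$,

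$$\sqrt d\int_4^\infty p_d(t)\,dt\le\frac{8N\sqrt d}{d-2}\ \longrightarrow\ 0.\tag{4}$$

Adding (3) and (4) proves the theorem. ∎

The bounds of [1] for a database of $N$ points follow at once.

**Corollary 1.** *Let $\mathcal F$ be uniform and $C=2/\sqrt\pi$. For every $k>0$,*

$$\frac{C}{\sqrt{2k+1}}\le\lim_{d\to\infty}\sqrt d\,E[R_d]\le\frac{(N-1)\,C}{\sqrt{2k+1}}.$$

*Proof.* We have $|G_2-G_1|\le W\le\sum_{j=2}^N|G_j-G_1|$, so $C\le C_N\le(N-1)C$. ∎

The same bounds on $C_N$, applied to Lemma 1, give Corollaries 1–3 of [1].

## 3 Fractional Metrics and Arbitrary Distributions

Fractional metrics need no separate proof, because (2) holds for every $k>0$. The case $k=1/l$ with $l$ an integer gives Theorem 3 and Corollary 4 of [1]. The remaining $k\in(0,1)$ give the extension which [1] supports by simulation.

As printed, Theorem 3 of [1] omits the expectation, and Corollary 4 omits the factor $\sqrt d$. We have restored both, in agreement with Theorem 2 of [1]. Both are needed, since the proof above shows that $\sqrt d\,R_d$ has a nonconstant limit law and that $E[R_d]\to0$.

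Apart from the value of $\tau$, the proof used uniformity only through $E[X^{-1/2}]=2$. Any finite negative moment serves equally well, and this condition is also necessary.

**Theorem 3.** *Let $\mathcal F$ be arbitrary, $k>0$ and $N\ge2$. If $E[X^{-\epsilon}]<\infty$ for some $\epsilon>0$, then $\lim\sqrt d\,E[R_d]=\tau C_N$. Otherwise $E[R_d]=\infty$ for every $d$.*

*Proof.* In the first case, split the integral at $L=E[X^{-\epsilon}]^{1/\epsilon}>1$. The proof of (3) holds with $L$ in place of $4$ and with upper limit $(L-1)\sqrt d$ for $u$. Markov's inequality for $\prod_iX_{ji}^{-\epsilon}$ gives $p_d(t)\le N(L/t)^{\epsilon d}$. For $d>1/\epsilon$, the bound in (4) becomes $NL\sqrt d/(\epsilon d-1)$, which tends to $0$.

Conversely, suppose that $E[R_d]<\infty$ for some $d$. By independence, $E[D_2]\,E[1/D_1]=E[D_2/D_1]\le1+E[R_d]$, so $E[1/D_1]$ is finite. For $x>0$,

$$P[X\le x]^d\le P[D_1\le d^{1/k}x]\le d^{1/k}x\,E[1/D_1].$$

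Thus $P[X\le x]=O(x^{1/d})$, and $E[X^{-\epsilon}]<\infty$ for $0<\epsilon<1/d$. ∎

## 4 Comparison with Earlier Proofs

Table 2 sets the three arguments side by side. All of them apply the central limit theorem to the sums $D_j^k$.

**Table 2.** The three arguments

| | Aggarwal et al. [1] | Biau and Mason [7] | This paper |
|---|---|---|---|
| Conclusion | Expected relative contrast | Limit law of the gap | Expected relative contrast |
| Values of $k$ | Integers and their reciprocals, separately | All $k>0$ | All $k>0$ |
| Number of points | Limit for $N=2$, bounds otherwise | Any fixed $N$ | Any fixed $N$ |
| The $k$th root | Factorization and Slutsky's theorem | Delta method | Removed by (2) |
| The denominator | Replaced by its limit | Does not occur | Removed by (2) |
| Passage to expectations | Not justified | Not made | Markov's inequality and dominated convergence |

The last row is a real requirement. Consider the distribution $P[X\le x]=1/(1+\ln(1/x))$ on $(0,1)$. Theorem 1 and Lemma 1 hold for it, and $D_{\min}/d^{1/k}$ converges in probability to a positive constant. Yet it has no finite negative moment, so $E[R_d]=\infty$ in every dimension by Theorem 3. Those three facts therefore cannot yield the main theorem by themselves. Every proof must use some information about the distribution near the origin, as we do in (4).

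To complete the route of [7], one would first transfer the limit law to the ratio. One would then prove separately that $\sqrt d\,R_d$ is uniformly integrable, for example through a mean value estimate, Hölder's inequality and a bound on negative moments of $D_{\min}/d^{1/k}$ that is uniform in $d$. In our proof, the identity (2) supplies both the limit and the dominating function. It needs no delta method, no law of large numbers for the denominator, and no preliminary result on the gap.

## 5 Conclusions and Summary

We proved the relative contrast theorem of Aggarwal, Hinneburg and Keim in expectation, for all $k>0$ and any fixed number of points. The proof rests on the observation that $D_{\max}>tD_{\min}$ is a linear inequality in the $k$th powers of the distances. The constant left unspecified in [1] is the expected range of $N$ standard normal variables, as the limit law of [7] suggests. The same proof applies to every distribution on $(0,1)$ for which the expected relative contrast is finite in some dimension.

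## Appendix

The method of Section 2 also gives the expected gap. The appendix of [1], which treats integers $k$, assumes only that $X^k$ has a mean and a variance. We therefore restate Lemma 1 so as to include unbounded data.

**Lemma 1.** *Let $\mathcal F$ not be a point mass. Suppose either that $\mathcal F$ is a distribution on $(0,1)$ and $k>0$, or that it is a distribution on $[0,\infty)$ with $E[X^{2k}]<\infty$ and $k\ge1$. Then*

$$\lim_{d\to\infty}\frac{E[D_{\max}-D_{\min}]}{d^{1/k-1/2}}=\mu^{1/k}\tau C_N.$$

*Proof.* Let $m=(d\mu)^{1/k}$. Then $(D_{\max}-D_{\min})/m$ is the length of the set of $t\ge0$ with $D_{\min}\le tm<D_{\max}$. As before, put $t=1+u/\sqrt d$ and $b=\sqrt d\,(t^k-1)/k$. By (1),

$$\frac{\sqrt d}{m}\,E[D_{\max}-D_{\min}]=\int_{-\sqrt d}^\infty P[Z_{\min}\le b<Z_{\max}]\,du.\tag{5}$$

For fixed $u$ we have $b\to u$, so the integrand tends to $P[\tau G_{\min}\le u<\tau G_{\max}]$.

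The ratio $b/u=(t^k-1)/(k(t-1))$, with value $1$ at $t=1$, is a positive continuous function of $t\ge0$. For data in $(0,1)$, the integrand vanishes unless $t$ lies in the compact interval $[0,\mu^{-1/k}]$. For $k\ge1$, the ratio is at least $1/k$ for all $t\ge0$. In either case there is a constant $c>0$, independent of $d$, such that $|b|\ge c|u|$ wherever the integrand is nonzero.

The event in (5) implies $\sum_jZ_j^2\ge b^2$, so the integrand is at most $\min\{1,N\tau^2/(cu)^2\}$. By dominated convergence, (5) tends to

$$\int_{-\infty}^\infty P[\tau G_{\min}\le u<\tau G_{\max}]\,du=\tau C_N.$$

Since $m/\sqrt d=\mu^{1/k}d^{1/k-1/2}$, this proves the lemma. ∎
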